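\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath, amsthm, amssymb, mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\tK}{\tilde{K}}
\newcommand{\tmu}{\tilde{\mu}}

\begin{document}
\begin{frontmatter}
\title{Non-Antimatroids Locally Induced by Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stable matchings and maximum-weight matchings in a bipartite graph map each set of left vertices to a set of matched right vertices.
Kawase and Yamaguchi proved that the values of such a map form an antimatroid, and asked for a sufficient condition on the map that explains both cases.
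We prove that every sufficient condition covering either case has a violation that takes $2^{\Omega(n)}$ values of the map to exhibit, where $n$ is the number of vertices on each side.
This is optimal up to the constant in the exponent.
In contrast, when the matched edges are visible, both cases are covered by a condition whose violations involve at most five matchings.
\end{abstract}
\end{frontmatter}

\section{Introduction}
A family $\cF$ of subsets of a finite set is an \emph{antimatroid} if it contains the empty set, is closed under union, and is \emph{accessible}, meaning that each nonempty member stays in $\cF$ after the deletion of a suitable element.
Antimatroids can be represented by shellings of point sets \cite{KNO2005} and by path-independent choice functions \cite{koshevoy1999}; the book \cite{KLS1991} is a general reference.

Kawase and Yamaguchi \cite{KY2019} found a representation by matchings.
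Take a bipartite graph with sides $U$ and $V$, equipped with preferences or with weights.
For $D\subseteq U$, let $F(D)$ be the set of vertices in $V$ covered by a stable or maximum-weight matching between $D$ and $V$.
They proved that $\{\,F(D)\mid D\subseteq U\,\}$, which we follow them in calling the \emph{codomain} of $F$, is an antimatroid, and that all antimatroids arise in this way.
Accessibility follows from two simple properties of $F$ shared by the two models.
For union-closedness they gave two different arguments, each of which modifies the underlying instance.
They left open the problem of finding a unified sufficient condition on a map $F\colon 2^U\to 2^V$ for its codomain to be an antimatroid \cite[Section 5]{KY2019}.

The conclusion is itself such a condition, so the issue is how simple the condition can be.
We call a condition \emph{$q$-local} if every violation of it can be exhibited by at most $q$ values of the map.
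The familiar axioms of the subject are very local.
Monotonicity, substitutability, and the two properties used in \cite{KY2019} are $2$-local, path-independence is $3$-local, and the exchange axiom for valuated matroids on $n$ elements is $O(n)$-local.
Imposing any number of $q$-local conditions together gives a $q$-local condition.

This measure is known as certificate size in exact learning \cite{HPRW1996}.
It has also been studied for matroids.
Geelen and Whittle \cite{GW2011} showed that $O(n^2)$ rank values certify non-representability over a fixed prime field, whereas Seymour \cite{seymour1981} showed that certifying that a matroid is binary can take exponentially many.
A logical obstruction to axiomatizing representability was given by Mayhew, Newman, and Whittle \cite{MNW2018}.
For stable matchings, quadratic lower bounds are known on the number of queries to the preferences \cite{GNOR2019}, and En and Faenza \cite{EF2025} embedded antimatroids into lattices of stable matchings under path-independent choice functions.
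These works do not concern the map $F$, and we know of no earlier lower bound on the locality of a condition of the kind requested in \cite{KY2019}.

Our main result is that, for $|U|=|V|=n$, the least possible locality is $2^{\Theta(n)}$ (Theorem~\ref{thm:lower}).
We construct a map whose codomain is not union-closed, although any $2^{cn}$ of its values are realized both by a stable matching instance and by a weighted matching instance; here $c>0$ is a constant and $n$ is large.
The bound therefore holds even if only one of the two models is to be covered.
The same construction shows that finding a set $U^*$ with $F(U^*)=F(U_1)\cup F(U_2)$, which exists by \cite{KY2019}, takes $2^{\Omega(n)}$ evaluations of $F$ in the worst case, even with randomization.

The failure is not confined to one example.
A map induced by matchings is \emph{incremental}: it sends $\emptyset$ to $\emptyset$, it is monotone, and one new left vertex adds at most one right vertex.
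We show that the codomain of any fixed incremental map, once padded below and above by long chains, is the codomain of a map that is locally induced by matchings in the above sense, with $c$ depending on the given map (Theorem~\ref{thm:classification}).

Finally, we show that the obstruction disappears when one can see who is matched with whom.
There is a $5$-local condition on the matchings themselves that holds in both models and forces an antimatroid, and it yields $U^*$ from at most $n+2$ matchings (Theorems~\ref{thm:rule} and~\ref{thm:both}).
This gives a common proof of the two theorems of \cite{KY2019}.

Section~\ref{sec:prelim} fixes the terminology.
Section~\ref{sec:lower} contains the construction and the lower bounds, and Section~\ref{sec:edges} treats conditions on matched edges.

\section{Preliminaries}\label{sec:prelim}
All sets are finite.
We write $D+u$ for $D\cup\{u\}$ and $D-u$ for $D\setminus\{u\}$.
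The elements of $U$ and $V$ are the \emph{left} and \emph{right} vertices.

\subsection{Maps Induced by Matchings}
A \emph{matching rule} $\mu$ assigns a matching $\mu(D)\subseteq D\times V$ to every $D\subseteq U$.
It \emph{induces} the map $F\colon 2^U\to 2^V$ for which $F(D)$ is the set of right vertices covered by $\mu(D)$.

A \emph{stable matching instance} is a bipartite graph in which each vertex strictly orders its neighbors.
A matching is \emph{stable} if there is no edge each of whose ends is unmatched or prefers the other end to its partner.
The rule of the instance takes $\mu(D)$ to be the output of the left-proposing deferred acceptance algorithm on $D\cup V$.
This matching is stable and independent of the order of proposals \cite{GS1962,MW1971}, and all stable matchings on $D\cup V$ cover the same vertices \cite{MW70}.

A \emph{weighted matching instance} is a bipartite graph with real edge weights, and its rule takes $\mu(D)$ to be the maximum-weight matching on $D\cup V$.
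Lexicographic tie-breaking amounts to a small perturbation of the weights, so we assume that distinct edge sets have distinct weights.

\begin{theorem}[Kawase--Yamaguchi {\cite[Theorems 4.1 and 4.2]{KY2019}}]\label{thm:KY}
The codomain of the map induced by a stable or weighted matching instance is an antimatroid.
\end{theorem}

\begin{definition}
A map $F\colon 2^U\to 2^V$ is \emph{incremental} if $F(\emptyset)=\emptyset$ and, for all $D\subseteq U$ and $u\in U$,
\[F(D)\subseteq F(D+u)\quad\text{and}\quad |F(D+u)|\le |F(D)|+1.\]
\end{definition}

The next lemma is essentially contained in the arguments for \cite[Lemmas 2.3 and 2.6]{KY2019}.

\begin{lemma}\label{lem:incremental}
The map induced by a stable or weighted matching instance is incremental.
\end{lemma}
\begin{proof}
Let $u\notin D$.
In the stable case, run deferred acceptance on $D$ to completion and then let $u$ enter.
Matched right vertices stay matched.
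From this point only one left vertex is proposing at any time, and the run ends as soon as an unmatched right vertex receives a proposal.

In the weighted case, a component of $\mu(D)\triangle\mu(D+u)$ avoiding $u$ could be exchanged in both matchings, and this would improve one of them.
So the symmetric difference is empty or is a path that starts at $u$ with an edge of $\mu(D+u)$.
All right vertices on this path are covered by $\mu(D+u)$, and all but possibly the last are covered by $\mu(D)$.
\end{proof}

Our instances belong to both models at once.
Fix a linear order on $U\times V$.
The \emph{greedy matching} on $D\subseteq U$ is obtained by scanning $D\times V$ in this order and keeping each edge that is disjoint from those already kept.
We call the map induced by this rule a \emph{greedy map}.
The following fact is standard; see \cite{ALMO2008} for globally ranked edges and \cite[Section 3.2]{KY2019} for the choice of weights.

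\begin{lemma}\label{lem:greedy}
Every greedy map is induced by a stable matching instance and by a weighted matching instance.
\end{lemma}
\begin{proof}
Let each vertex prefer earlier edges.
A skipped edge shares an end with an earlier edge that was kept, so the greedy matching is stable.
Next give the $i$th edge weight $2^{-i}$.
The first edge on which another matching differs from the greedy one belongs to the greedy one, and it outweighs all later edges together.
\end{proof}

\subsection{Local Conditions}
For fixed $U$ and $V$, a \emph{condition} is an arbitrary set $\cP$ of maps $2^U\to 2^V$.

\begin{definition}
A condition $\cP$ is \emph{$q$-local} if, for every $F\notin\cP$, there is a family $\cD\subseteq 2^U$ with $|\cD|\le q$ such that no member of $\cP$ agrees with $F$ on $\cD$.
A map $F$ is \emph{$q$-locally greedy} if, for every $\cD\subseteq 2^U$ with $|\cD|\le q$, some greedy map agrees with $F$ on $\cD$.
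\end{definition}

Thus a $q$-local condition that holds for all greedy maps holds for all $q$-locally greedy maps.
Local conditions on matching rules are defined in the same way.

\subsection{Walks and Paddings}
For a linear order $\sigma$, let $\sigma[k]$ be the set of its first $k$ elements, called a \emph{prefix}.
A \emph{walk} on a set $S$ is a sequence $\sigma_0,\dots,\sigma_t$ $(t\ge1)$ of linear orders on $S$ in which consecutive orders are equal or differ by swapping two adjacent elements.
It satisfies
\begin{equation}\label{eq:walk}
\sigma_i[k-1]\subseteq\sigma_j[k]\qquad(|i-j|\le 1,\ 1\le k\le |S|).
\end{equation}
The \emph{prefix family} of the walk is $\{\,\sigma_j[k]\mid 0\le j\le t,\ 0\le k\le|S|\,\}$.

Let $\cS\subseteq 2^S$ contain $\emptyset$ and $S$.
Take new elements $x_1,\dots,x_r$ and $z_1,\dots,z_{r'}$, and put $X_0\coloneqq\{x_1,\dots,x_r\}$.
The family of the sets
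\[\{x_1,\dots,x_i\}\ \ (0\le i\le r),\qquad X_0\cup Y\ \ (Y\in\cS),\]
\[X_0\cup S\cup\{z_1,\dots,z_i\}\ \ (0\le i\le r')\]
is called a \emph{padding} of $\cS$.
It is an antimatroid if and only if $\cS$ is.

\begin{example}\label{ex:walk}
The orders $123,\ 213,\ 231,\ 321$ form a walk with $t=3$.
Its prefix family consists of all subsets of $\{1,2,3\}$ except $\{1,3\}$, so it is not union-closed.
\end{example}

\section{Maps Locally Induced by Matchings}\label{sec:lower}
We define a map $F^*$ that depends only on two cardinalities, and a random greedy map that almost always agrees with it at any given argument.
Hiding a random set behind a function of cardinalities is a known method for oracle lower bounds \cite{FMV2011,SF2011}, and the approximate fingerprints of \cite{angluin1990} are a related idea.
The difficulty here is to carry this out with a matching instance, and to obtain exact agreement even at the thresholds where $F^*$ changes.

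Fix a walk $\sigma_0,\dots,\sigma_t$ on a set $S$ of size $s\ge1$, and integers
\[d\ge s\qquad\text{and}\qquad n\ge 3200\,t^2d.\]
Put
\[L\coloneqq(16t-8)d,\qquad r\coloneqq n-L,\qquad \theta_j\coloneqq(16j-12)d\quad(1\le j\le t).\]
Let $U$ be the disjoint union of sets $P$ and $Q$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.
Let $V\coloneqq\{x_1,\dots,x_r\}\cup S\cup\{z_1,\dots,z_{L-s}\}$, so that $|U|=|V|=n$.
Write $\pi_j$ for the order $x_1,\dots,x_r,\sigma_j,z_1,\dots,z_{L-s}$ on $V$.
For $D\subseteq U$, define
\[a(D)\coloneqq L-|P\setminus D|,\qquad \iota(D)\coloneqq|\{\,j\mid \theta_j<a(D)\,\}|,\]
and
\[F^*(D)\coloneqq\pi_{\iota(D)}\bigl[\,|D|\,\bigr].\]

\begin{lemma}\label{lem:codomain}
The codomain of $F^*$ is a padding of the prefix family of the walk.
\end{lemma}
\begin{proof}
The prefixes of $\pi_0,\dots,\pi_t$ form such a padding, and every value of $F^*$ is one of them.
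Prefixes of size at most $r$ or at least $r+s$ do not depend on the order, so they are attained.
To attain $\pi_j[r+k]$ with $1\le k<s$, let $a\coloneqq\theta_1$ if $j=0$ and $a\coloneqq\theta_j+1$ otherwise.
Then $k\le a\le L$.
Delete $L-a$ vertices of $P$ and $a-k$ vertices of $Q$ from $U$.
The resulting set $D$ has $|D|=r+k$ and $\iota(D)=j$.
\end{proof}

\subsection{Construction of the Instance}
Choose, independently and uniformly at random, partitions
\[P=P_*\cup P_0\cup P_1\cup\dots\cup P_t,\qquad Q=Q_*\cup Q_0\cup Q_1\cup\dots\cup Q_t\]
with $|P_0|=|Q_0|=L$ and $|P_j|=|Q_j|=2d$ for $1\le j\le t$.
The vertices outside $P_*\cup Q_*$ are called \emph{hidden}.
Each of $P$ and $Q$ contains
\[h\coloneqq L+2td\le 18td\]
hidden vertices, and $|P_*|,|Q_*|\ge L$ by the choice of $n$.
Put $H\coloneqq h-L/2$.
The set $\{1,\dots,L\}$ is partitioned into the integer intervals
\begin{align*}
I_j^-&\coloneqq(\theta_j-4d,\ \theta_j],\qquad I_j^+\coloneqq(\theta_j,\ \theta_j+4d] &&(1\le j\le t),\\
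J_j&\coloneqq(\theta_j+4d,\ \theta_{j+1}-4d] &&(1\le j<t),
\end{align*}
where $|I_j^\pm|=4d$ and $|J_j|=8d$.

Each of $x_1,\dots,x_r$ receives a preference list on $U$, which we specify by a sequence of classes.
Within a class, all lists follow one fixed order of $U$, and the vertices of the unmentioned classes come last.
The sequence $x_1,\dots,x_r$ is made up of three stages.
\begin{itemize}
\item \emph{Stage 1} has $|P_*|-L$ vertices with the list $P_*$, followed by $|Q_*|-L$ vertices with the list $Q_*$.
\item \emph{Stage 2} has $2L$ vertices, named $y_1,y_2,\dots,y_L,y'_L,\dots,y'_2,y'_1$ in this order, with the following lists.
\[
\begin{array}{c|l|l}
 & \text{list of }y_i & \text{list of }y'_i\\ \hline
i\in I_j^- & P_*,\ P_j,\ P_0 & Q_*,\ Q_0\\
i\in I_j^+ & P_*,\ P_0 & Q_*,\ Q_j,\ Q_0\\
i\in J_j & P_*,\ Q_0 & Q_*,\ P_0
\end{array}
\]
\item \emph{Stage 3} has $H$ vertices with the list $\alpha,\beta$, followed by $H$ vertices with the list $\beta,\alpha$, where
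\[\alpha\coloneqq(P_0,P_1,P_2,\dots,P_t),\qquad \beta\coloneqq(Q_0,Q_t,Q_{t-1},\dots,Q_1).\]
\end{itemize}
The total number is $(n-2h-2L)+2L+2H=r$, as required.
Each left vertex receives an order on $S$.
For $1\le j\le t$, the vertices of $P_j$ use $\sigma_j$ and those of $Q_j$ use $\sigma_{j-1}$.
All others use $\sigma_0$.

We now order $U\times V$.
First come the edges at $x_1$, then those at $x_2$, and so on up to $x_r$, each group sorted by the list of its right vertex.
Next comes $U\times S$, grouped by left vertex with $Q$ before $P$, each group sorted by the order of its left vertex.
The edges at $z_1,z_2,\dots$ come last, in this sequence.

The greedy matching on $D$ can then be described as follows.
The vertices $x_1,\dots,x_r$ take in turn their favorite remaining vertex of $D$.
The vertices of $D$ that they do not take, called \emph{leftovers}, take in turn their favorite remaining vertex of $S$, with those in $P$ going last.
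Any further leftovers are matched to $z_1,z_2,\dots$.

\begin{theorem}\label{thm:main}
Let $F$ be the random greedy map defined above.
For every $D\subseteq U$,
\[\Pr[F(D)\ne F^*(D)]<2^{-d}.\]
In particular, $F^*$ is $2^d$-locally greedy.
\end{theorem}

\subsection{Analysis of the Instance}
The idea is the following.
The places where $P_*$ and $Q_*$ run out in Stage 2 estimate $a(D)$, with an error caused by the hidden vertices missing from $D$.
The estimate is good enough to eliminate the classes that would produce leftovers with wrong orders.
When $a(D)$ is close to $\theta_j$, the number of vertices of $P$ taken in Stage 2 does not depend on the error, and so Stage 3 compares $a(D)$ with $\theta_j$ exactly.

\begin{lemma}\label{lem:main}
If $U\setminus D$ contains at most $d$ hidden vertices, or if $|D|\le r$, then $F(D)=F^*(D)$.
\end{lemma}
\begin{proof}
If $|D|\le r$ or $|D|\ge r+s$, both sides equal the common prefix of size $|D|$ of the orders $\pi_j$.
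So let $|D|=r+k$ with $1\le k<s$.
Put $a\coloneqq a(D)$.
Then $|P\setminus D|=L-a$ and $|Q\setminus D|=a-k$.
Let $m_P$ and $m_Q$ be the numbers of hidden vertices in $P\setminus D$ and $Q\setminus D$, and define
\[a^+\coloneqq L-|P_*\setminus D|=a+m_P,\qquad a^-\coloneqq|Q_*\setminus D|=a-k-m_Q.\]
Since $k\le d$ and $m_P+m_Q\le d$, we have
\begin{equation}\label{eq:window}
0\le a^-\le a\le a^+\le L\qquad\text{and}\qquad a^+-a^-\le 2d.
\end{equation}

\medskip\noindent\textbf{Stages 1 and 2.}
Stage 1 takes only vertices of $P_*\cup Q_*$.
It leaves $a^+$ vertices of $P_*\cap D$ and $L-a^-$ vertices of $Q_*\cap D$.
In total, it leaves $a^++(h-m_P)=a+h$ vertices of $P\cap D$.

As long as each vertex of Stage 2 takes a vertex from a class displayed in its list,
\begin{equation}\label{eq:rows}
y_i\text{ takes from }P_*\iff i\le a^+,\qquad y'_i\text{ takes from }Q_*\iff i>a^-.
\end{equation}
The other vertices of Stage 2 number $(L-a^+)+a^-=L-k-m_P-m_Q$.
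This is less than both $|P_0\cap D|$ and $|Q_0\cap D|$, so neither $P_0$ nor $Q_0$ runs out.
Every list in the table contains one of these two classes.
By induction along the stage, only displayed classes are used, and \eqref{eq:rows} holds throughout.

Call a vertex of $D$ a \emph{survivor} if it remains after Stage 2.
There are $2H+k$ survivors, and all are hidden.
For $1\le j\le t$, the class $P_j$ is displayed only for the vertices $y_i$ with $i\in I_j^-$, and $Q_j$ only for the vertices $y'_i$ with $i\in I_j^+$, in both cases in second place.
Each of these classes has between $d$ and $2d$ vertices in $D$.
Since $d\ge k$, \eqref{eq:rows} gives the following.
\begin{enumerate}
\item[(P)] If $a^+\ge\theta_j$, then $P_j$ has at least $k$ survivors. If $a^+\le\theta_j-2d$, it has none.
\item[(Q)] If $a^-\le\theta_j$, then $Q_j$ has at least $k$ survivors. If $a^-\ge\theta_j+2d$, it has none.
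\end{enumerate}

\medskip\noindent\textbf{Stage 3.}
Let $R$ be the number of survivors in $P$.
If $R\le H$, the first half of Stage 3 takes all of them.
If $R\ge H+k$, there are at most $H$ survivors in $Q$, and the second half takes all of those.
Otherwise the first half takes $H$ vertices of $P$ and the second half takes $H$ vertices of $Q$.
Hence, of the $k$ leftovers, exactly
\[k_P\coloneqq\min\{k,\ \max\{0,\ R-H\}\}\]
lie in $P$.
They are the last $k_P$ survivors in $\alpha$, and the other leftovers are the last $k-k_P$ survivors in $\beta$.

We claim that there is an index $j$ such that every leftover uses $\sigma_{j-1}$ or $\sigma_j$, and that the leftover that chooses last uses $\sigma_{\iota(D)}$.

\medskip\noindent\emph{Case 1: $\theta_j-4d\le a^-$ and $a^+\le\theta_j+4d$ for some $j$.}
We count the vertices of $P$ taken by each pair $y_i,y'_i$, using \eqref{eq:rows}.
If $i\in I_l^-\cup I_l^+$ for some $l$, the pair takes exactly one.
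If $i\in J_l$ with $l<j$, then $i\le a^-$ and the pair takes two.
If $i\in J_l$ with $l\ge j$, then $i>a^+$ and the pair takes none.
So Stage 2 takes $8td+16(j-1)d=L/2+\theta_j$ vertices of $P$, and
\[R-H=(a+h)-(L/2+\theta_j)-H=a-\theta_j.\]

If $k_P>0$, then $a^+\ge a>\theta_j$.
By (P), the class $P_j$ has at least $k$ survivors and the classes $P_l$ with $l>j$ have none.
Thus the leftovers in $P$ lie in $P_j$.
If $k_P<k$, then $a^-\le a-k<\theta_j$.
By (Q), the class $Q_j$ has at least $k$ survivors and the classes $Q_l$ with $1\le l<j$ have none.
Thus the leftovers in $Q$ lie in $Q_j$.

So every leftover uses $\sigma_{j-1}$ or $\sigma_j$.
If $a>\theta_j$, then $\iota(D)=j$ and $k_P>0$, so the last leftover lies in $P_j$.
If $a\le\theta_j$, then $\iota(D)=j-1$ and all leftovers lie in $Q_j$.
The claim holds in both situations.

\medskip\noindent\emph{Case 2: there is no such $j$.}
The real interval $[a^-,a^+]\subseteq[0,L]$ then meets one of the open gaps $(\theta_j+4d,\ \theta_{j+1}-4d)$ with $1\le j<t$.
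By \eqref{eq:window},
\[\theta_j+2d\le a^-\le a\le a^+\le\theta_{j+1}-2d,\]
and so $\iota(D)=j$.
By (P) and (Q), each of $P_j$ and $Q_{j+1}$ has at least $k$ survivors, and the classes that follow them in $\alpha$ and $\beta$ have none.
Whatever the value of $k_P$, all leftovers lie in $P_j\cup Q_{j+1}$ and use $\sigma_j$.
This proves the claim.

\medskip\noindent\textbf{The choices in $S$.}
We show by induction that, after $i$ leftovers have chosen, the matched part of $S$ is $\sigma[i]$, where $\sigma$ is the order of the $i$th leftover.
Just before this leftover chooses, the matched part has size $i-1$, and it is contained in $\sigma[i]$ by the claim and \eqref{eq:walk}.
The leftover therefore takes the one remaining element of $\sigma[i]$.
For $i=k$ we obtain $F(D)=\{x_1,\dots,x_r\}\cup\sigma_{\iota(D)}[k]=F^*(D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:main}, we may assume that $|U\setminus D|<L$, and it suffices to bound the probability that $U\setminus D$ contains $d$ hidden vertices.
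Any $d$ given vertices are all hidden with probability at most $(h/\lfloor n/2\rfloor)^d$.
The probability in question is therefore at most
\[\binom{L}{d}\left(\frac{h}{\lfloor n/2\rfloor}\right)^{d}\le\left(16\,\mathrm{e}\,t\cdot\frac{18td}{1600\,t^2d}\right)^{d}=(0.18\,\mathrm{e})^d<2^{-d}.\]
By the union bound, $F$ agrees with $F^*$ on any given family of at most $2^d$ sets with positive probability.
\end{proof}

\subsection{Lower Bounds}
By Lemma~\ref{lem:greedy}, the next theorem applies separately to stable matchings and to maximum-weight matchings.

\begin{theorem}\label{thm:lower}
Let $|U|=|V|=n\ge 86400$ and $d\coloneqq\lfloor n/28800\rfloor$.
\begin{enumerate}
\item[$(a)$] Every $2^d$-local condition that holds for all greedy maps also holds for a map whose codomain is not union-closed.
\item[$(b)$] There are $U_1,U_2\subseteq U$ with the following property.
For every randomized algorithm that evaluates $F$ at most $q$ times and outputs a set $U^*\subseteq U$, there is a greedy map $F$ for which
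\[\Pr[F(U^*)=F(U_1)\cup F(U_2)]\le(q+3)\,2^{-d}.\]
\end{enumerate}
\end{theorem}
\begin{proof}
Apply the construction to the walk in Example~\ref{ex:walk}, for which $s=t=3$.

\medskip\noindent$\boldsymbol{(a)}$:
The map $F^*$ is $2^d$-locally greedy by Theorem~\ref{thm:main}, and its codomain is not union-closed by Lemma~\ref{lem:codomain}.

\medskip\noindent$\boldsymbol{(b)}$:
Choose $U_1$ and $U_2$ with $F^*(U_1)=X_0\cup\{1\}$ and $F^*(U_2)=X_0\cup\{3\}$.
Fix the random choices of the algorithm and run it on $F^*$.
Let $\cD$ consist of its queries, its output $U^*$, and the sets $U_1$ and $U_2$.
With probability at least $1-(q+3)2^{-d}$, the random greedy map $F$ agrees with $F^*$ on $\cD$.
In that event the algorithm has the same output on $F$, and
\[F(U^*)=F^*(U^*)\ne X_0\cup\{1,3\}=F(U_1)\cup F(U_2).\]
Averaging over the random choices of the algorithm, and then fixing a suitable $F$, proves the bound.
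\end{proof}

Every condition is $2^n$-local, and exhaustive search solves the problem in $(b)$ with $2^n$ evaluations.
Both bounds are thus optimal up to the constant in the exponent.
A greedy matching with $|U|=|V|$ covers all of $D$, so the bounds persist if the set of matched left vertices is revealed together with $F(D)$.

\begin{example}
By Theorem~\ref{thm:KY}, each of the greedy maps in this proof does take the value $X_0\cup\{1,3\}$.
To see where, obtain $D$ from $U$ by deleting $L/2-1$ vertices of $P_0$ and $L/2-1$ vertices of $Q_0$.
Stages 1 and 2 take exactly $P_*\cup Q_*$, and Stage 3 leaves one vertex of $Q_1$ and one vertex of $P_3$.
These use the orders $123$ and $321$, so they take $1$ and $3$.
\end{example}

The construction also determines, up to padding, all the fixed set systems that can occur.

\begin{theorem}\label{thm:classification}
Let $S\neq\emptyset$, and let $\cS\subseteq 2^S$ contain $\emptyset$ and $S$.
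The following are equivalent.
\begin{enumerate}
\item[$(a)$] $\cS$ is the prefix family of a walk.
\item[$(b)$] There is $c>0$ such that, for all large $n$, some padding of $\cS$ is the codomain of a $2^{cn}$-locally greedy map with $|U|=|V|=n$.
\item[$(c)$] Some padding of $\cS$ is the codomain of an incremental map.
\end{enumerate}
\end{theorem}
\begin{proof}
For $(a)\Rightarrow(b)$, use Lemma~\ref{lem:codomain} and Theorem~\ref{thm:main} with $d=\lfloor n/(3200t^2)\rfloor$.
For $(b)\Rightarrow(c)$, note that being incremental is a $2$-local condition that holds for greedy maps.

For $(c)\Rightarrow(a)$, let $F$ be such an incremental map.
For an ordering $u_1,\dots,u_n$ of $U$, the sets $F(\{u_1,\dots,u_i\})$ with $0\le i\le n$ are, after removing repetitions, the prefixes of a linear order on $F(U)$.
Swapping two adjacent elements of the ordering changes at most one of these sets.
So it changes at most one prefix, and the linear order changes by at most one adjacent swap.
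Run through all orderings of $U$ by adjacent swaps.
Every subset of $U$ is a prefix of one of them, so we obtain a walk whose prefix family is the codomain of $F$.
As this codomain is a padding of $\cS$, each order in the walk has the form $x_1,\dots,x_r,\sigma,z_1,\dots,z_{r'}$.
The middle parts $\sigma$ form a walk with prefix family $\cS$.
\end{proof}

\begin{remark}
The long lower chain in $(b)$ cannot be avoided.
Let $F$ be $q$-locally greedy, and let $X$ and $Y$ be nonempty values of $F$ with $2^{|X|+|Y|}\le q$.
Take a minimal set $A$ with $F(A)=X$.
If $|A|>|X|$, choose $|X|+1$ vertices $u\in A$, and a greedy map that agrees with $F$ on $A$ and on these sets $A-u$.
One of the chosen vertices is unmatched in the greedy matching on $A$, so $F(A-u)=X$ for that vertex, a contradiction.
Hence $|A|\le|X|$, and likewise $Y=F(B)$ with $|B|\le|Y|$.
Some greedy map now agrees with $F$ on all subsets of $A\cup B$.
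Theorem~\ref{thm:KY}, applied to its restriction to $A\cup B$, shows that $X\cup Y$ is a value of $F$.
Therefore, if $\cS$ is not union-closed, every padding as in $(b)$ has $2(r+|S|)>cn$.
\end{remark}

\section{A Local Condition on Matched Edges}\label{sec:edges}
We now allow a condition to refer to the matching rule $\mu$ and not only to its induced map $F$.

\subsection{Antimatroids Induced by Matching Rules}
For $X\subseteq V$ and $D\subseteq U$, let $K_X(D)$ be obtained from $D$ by deleting the vertices that $\mu(D)$ matches outside $X$.
Consider the following requirements, for all $X\subseteq V$, all $C\subseteq U$ with $F(C)\subseteq X$, and all distinct $u,u'\in U\setminus C$:
\begin{enumerate}
\item[(R1)] $F$ is incremental;
\item[(R2)] $F(K_X(C+u))=F(C+u)\cap X$;
\item[(R3)] $K_X(K_X(C+u)+u')=K_X(K_X(C+u')+u)$.
\end{enumerate}
Here (R2) is required for every $u\in U\setminus C$, whether or not a second vertex $u'$ exists.
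A violation of (R1), (R2), or (R3) is exhibited by at most two, three, or five values of $\mu$, respectively.
So together they form a $5$-local condition on matching rules.
Requirement (R3) is a restricted form of Plott's path-independence \cite{plott1973}.

\begin{theorem}\label{thm:rule}
If a matching rule $\mu$ satisfies {\rm(R1)--(R3)}, then the codomain of $F$ is an antimatroid.
Moreover, for any $U_1,U_2\subseteq U$, a set $U^*$ with $F(U^*)=F(U_1)\cup F(U_2)$ can be found with at most $|U_1\cup U_2|+2$ evaluations of $\mu$.
\end{theorem}
\begin{proof}
By (R1), deleting the elements of a set one at a time shrinks its value to $\emptyset$ in steps of size at most one.
This gives accessibility.

Let $X\coloneqq F(U_1)\cup F(U_2)$.
For an ordering $u_1,\dots,u_m$ of $U_1\cup U_2$, define $C_0\coloneqq\emptyset$ and $C_i\coloneqq K_X(C_{i-1}+u_i)$.
By (R1), (R2), and induction, $F(C_{i-1})\subseteq F(C_i)\subseteq X$ for all $i$.
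By (R3), swapping two adjacent elements of the ordering does not change $C_m$.
Hence $U^*\coloneqq C_m$ is independent of the ordering.

Take an ordering that begins with $U_1$.
Every subset of $U_1$ has its value inside $X$, so nothing is deleted in the first $|U_1|$ steps, and $C_{|U_1|}=U_1$.
Therefore $F(U_1)\subseteq F(U^*)$.
By symmetry $F(U_2)\subseteq F(U^*)$, and thus $F(U^*)=X$.
Computing $X$ takes two evaluations, and each step takes one.
\end{proof}

\subsection{Stable and Maximum-Weight Matchings}
The proof below splits the vertices outside $X$.
This is a variant of the copying of vertices used for weighted instances in \cite[Theorem 4.2]{KY2019}, and it works in both models.

\begin{theorem}\label{thm:both}
The rule of every stable or weighted matching instance satisfies {\rm(R1)--(R3)}.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:incremental} gives (R1).
Fix $X\subseteq V$.
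Delete the vertices of $V\setminus X$, and give each edge formerly incident to one of them its own new right end, called a \emph{leaf}.
The edge keeps its weight, or its position in the list of its left end.
We identify the edges of the two instances.
Let $\tmu$ be the new rule and $\tF$ its induced map, which is incremental by Lemma~\ref{lem:incremental}.
Let $\tK(D)$ be obtained from $D$ by deleting the neighbors of the leaves in $\tF(D)$.
We make three observations.

\medskip\noindent(i) \emph{If $\tF(D)$ contains at most one leaf, then $\tmu(D)=\mu(D)$.}
In the weighted case, every old matching is a new matching, and the new optimum $\tmu(D)$ is an old matching.
In the stable case a leaf never rejects, so deferred acceptance makes at most one proposal to a leaf.
The same run is then valid in the old instance.

\medskip\noindent(ii) \emph{If $F(C)\subseteq X$, then $\tmu(C)=\mu(C)$, and $\tmu(C+u)=\mu(C+u)$ for every $u$.}
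If the first equality holds, then $\tF(C)$ has no leaf and $\tF(C+u)$ has at most one, so (i) gives the second.
The first equality is trivial for $C=\emptyset$, and otherwise it is the second equality for a subset of $C$ with one element fewer.
The statement follows by induction on $|C|$.

\medskip\noindent(iii) \emph{If $\tmu(D)$ matches $p$ to a leaf $\ell$ and $D\subseteq D'$, then $\tF(D'-p)=\tF(D')-\ell$ and $\tK(D'-p)=\tK(D')$.}
We have $\ell\in\tF(D')$ by monotonicity, and $\ell\notin\tF(D'-p)$ because $p$ is the only neighbor of $\ell$.
As $\tF$ is incremental, the first equality follows, and it implies the second.

\medskip
Now let $F(C)\subseteq X$, let $u\notin C$, and put $C'\coloneqq K_X(C+u)$.
If $C'=C+u$, then (R2) is immediate.
Otherwise, by (R1) and (ii), we have $C'=C+u-p$, where $p$ is matched to the unique leaf $\ell$ in $\tF(C+u)$.
By (iii) and (ii),
\[\tF(C')=\tF(C+u)-\ell=F(C+u)\cap X.\]
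This set contains no leaf, so it equals $F(C')$ by (i).
This proves (R2), and in particular $F(C')\subseteq X$.
In either case, for $u'\notin C+u$, (ii) and (iii) give
\[K_X(C'+u')=\tK(C'+u')=\tK(C+u+u').\]
The right-hand side is symmetric in $u$ and $u'$, which proves (R3).
\end{proof}

\section{Concluding Remark}
A common explanation of the antimatroid property of stable and maximum-weight matchings needs locality $2^{\Theta(n)}$ if it refers only to the matched vertices, while locality five suffices if it may refer to the matched edges.
The lower bound does not exclude a concise condition on $F$ that asserts the existence of a suitable subset or auxiliary map, since such a condition need not be local.

We have not optimized the constant $1/28800$, and the true exponent in Theorem~\ref{thm:lower} remains to be determined.

\end{document}
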